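\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{\textbf{Optimal propagation of chaos and sharp kinetic contraction\\
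for mean-field Langevin dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider over-damped and under-damped mean-field Langevin dynamics whose energy has an intrinsic derivative that is only Lipschitz for the distance $\cW_1$. We show that synchronous coupling gives uniform-in-time propagation of chaos with mean square error $O(1/n)$, in every dimension and for initial laws with two moments. This replaces the Fournier--Guillin rate obtained by Aboubacrine Assadek and answers a question of that paper, under weaker assumptions. The gain comes from the gradient structure: non-gradient drifts obeying the same bounds can have an error of order $n^{-2/d}$. The resulting rate $k/n$ for $k$ particles is optimal for every $k$. In the kinetic case we allow nonlinear friction, and we replace the smallness condition for exponential contraction by an explicit threshold, which is sharp for $d\geq2$.
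\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Following \cite{AA,BGM}, we study the particle approximation, over an infinite time horizon, of the first order equation
\begin{equation}\label{MLD}
dY_t=\sqrt2\,dW_t-\mathcal D_mH(\mu_t,Y_t)\,dt,\qquad \mu_t=\Law(Y_t),
\end{equation}
and of the second order equation
\begin{equation}\label{KMLD}
\begin{cases}
d\bar P_t=\bar V_t\,dt,\\
d\bar V_t=\sqrt2\,dW_t-\big(A(\bar V_t)+B(\bar P_t)+\mathcal D_mH(\mu_t,\bar P_t)\big)dt,\qquad\mu_t=\Law(\bar P_t).
\end{cases}
\end{equation}
Here $W$ is a Brownian motion in $\R^d$, $\mathcal D_mH$ is the intrinsic derivative of an energy $H$, and the fields $A$ and $B$ model friction and confinement. Write $\mu_\bx=\frac1n\sum_i\delta_{x_i}$ for $\bx\in(\R^d)^n$. The associated particle systems, driven by independent Brownian motions, are
\begin{equation}\label{PS}
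dX^i_t=\sqrt2\,dW^i_t-\mathcal D_mH(\mu_{\bX_t},X^i_t)\,dt
\end{equation}
and
\begin{equation}\label{KPS}
\begin{cases}
dP^i_t=V^i_t\,dt,\\
dV^i_t=\sqrt2\,dW^i_t-\big(A(V^i_t)+B(P^i_t)+\mathcal D_mH(\mu_{\mathbf P_t},P^i_t)\big)dt.
\end{cases}
\end{equation}

Suppose that the second intrinsic derivative $\mathcal D_m^2H$ is bounded. Under confinement and smallness conditions, Theorems 1.3 and 1.5 of \cite{AA} bound the mean square error of the \textit{synchronous coupling}, uniformly in time, by a multiple of the \textit{Fournier--Guillin rate} \cite{FG}. This rate is $n^{-1/2}$ for $d<4$, $n^{-1/2}\ln(n+1)$ for $d=4$ and $n^{-2/d}$ for $d>4$. Section 1.4 of \cite{AA} asks for an improvement to $O(1/n)$.

For \textit{two-body interactions} the order $1/n$ is classical \cite{Sz,Ma,BGM}, and \textit{reflection couplings} give its $\cW_1$ counterpart without convexity \cite{DEGZ,Sc}. For general drifts, dimension-free rates have been obtained from \textit{additional smoothness} in the measure. The sampling estimate of \cite[Lemma 5.10]{DLR} uses two derivatives of the sampled functional, which for our drift means three derivatives of $H$. The strong estimate of \cite{ST} uses three derivatives of the drift. Arnese and Lacker \cite{AL}, extending \cite{LL}, obtain the rate $k^2/n^2$ for the relative entropy of $k$ particles when the drift has six bounded derivatives (two if $d=1$). Their bound is uniform in time under displacement convexity and small interaction. For \textit{flat convex} energies, \cite{CRW} gives a bound of the form $e^{-ct}+k/n$; see \cite{CLRW} for the kinetic case.

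These results do not give $1/n$ in the setting of \cite{AA}, where the drift is controlled only through its $\cW_1$-Lipschitz constant. Indeed, \cite[Example 2.10]{AL} shows that Lipschitz drifts suffer from the curse of dimensionality. Our main observation is that this obstruction disappears when the drift is a \textit{gradient}. The bias of the energy at an empirical measure is $O(1/n)$, and the bias of the force is a derivative of that quantity. Landau's inequality $\|u'\|_\infty^2\leq4\|u\|_\infty\|u''\|_\infty$ then suggests the order $n^{-1/2}$ for the force. Theorem~\ref{sampling} proves this, together with a one-sided form that needs no upper bound on spatial derivatives.

The bias estimate for the energy is of a known type \cite{DLR,CST}, and we prove it with the martingale interpolation used in \cite{JT}. The work closest in spirit is that of Jackson and Lacker \cite{JL}. They combine such an estimate with a conditional variance bound to obtain the rate $1/n$ for displacement convex mean-field control problems. Our argument concerns the force at an arbitrary measure, so it applies to non-convex energies and to dynamics that are not gradient flows.

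As for \textit{kinetic contraction}, \cite{BGM} and \cite[Theorem 1.4]{AA} treat nonlinear friction when the force is a small enough perturbation of a harmonic one. For linear friction and gradient forces, the sharp condition is due to Monmarch\'e \cite[Proposition 4]{Mo}. We keep the quadratic form of \cite{BGM} and optimize the estimate. This leads to a frequency condition, in the style of the circle criterion of control theory, which turns out to be exact.

\medskip
\noindent\textbf{\underline{Main contributions}}
\begin{enumerate}
\item \texttt{Over-damped dynamics}
\begin{itemize}
\item We prove a dimension-free sampling inequality for $\mathcal D_mH$ (Theorem~\ref{sampling}).
\item We deduce the uniform rate $1/n$ for strongly displacement convex energies, with no smallness or growth condition (Theorem~\ref{first}). We also treat non-convex confinement (Theorem~\ref{nonconvex}).
\end{itemize}
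\item \texttt{Under-damped dynamics}
\begin{itemize}
\item We find the sharp threshold for exponential contraction (Theorem~\ref{kincontraction}).
\item We prove the uniform rate $1/n$ everywhere below this threshold (Theorem~\ref{kinchaos}).
\end{itemize}
\item \texttt{Optimality}
\begin{itemize}
\item The rate cannot be improved, even for the law of one particle, and it fails for non-gradient drifts (Theorem~\ref{optimal}).
\end{itemize}
\end{enumerate}

\noindent\textbf{\underline{Plan of the paper}} Section~\ref{secmain} contains the assumptions, the statements and an example. Section~\ref{secpde} translates the results into entropy bounds for the Fokker--Planck equations. All proofs are in Section~\ref{secproofs}.

\section{Assumptions and main theorems}\label{secmain}

\subsection{Settings and assumptions}

\noindent\textbf{\underline{Settings}} Norms are Euclidean, so $|\bx|^2=\sum_i|x_i|^2$, and $[u]_1$ is the Lipschitz constant of $u$. A function $u$ is $\lambda$-convex if $u-\frac\lambda2|\cdot|^2$ is convex. We write $\cP_c$ for the compactly supported probability measures on $\R^d$ and $\cP_p$ for those with a finite $p$-th moment. We set $\Var(\mu)=\frac12\iint|x-y|^2\mu(dx)\mu(dy)$.

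A function $f$ is a \textit{flat derivative} of $H:\cP_c\to\R$ if
\begin{equation}\label{flat}
H(\nu)-H(\mu)=\int_0^1\big\langle\nu-\mu,f(\mu+s(\nu-\mu),\cdot)\big\rangle\,ds,\qquad\mu,\nu\in\cP_c.
\end{equation}
We normalize it by $f(\mu,0)=0$ and abbreviate $b:=\mathcal D_mH=\nabla_xf$.

\medskip
\noindent\textbf{\underline{Assumptions}} The first assumption is imposed on $H$ throughout.

\begin{assumption}[\texttt{Lipschitz intrinsic derivative}]\label{A1}
$H$ has a flat derivative that is $\mathcal C^1$ in $x$, and for some $M>0$,
\[
|b(\mu,x)-b(\nu,x)|\leq M\,\cW_1(\mu,\nu)\qquad\text{for all }\mu,\nu,x.
\]
\end{assumption}

Then $f$ and $b$ extend continuously to $\cP_1\times\R^d$ with the same properties. We set
\[
L:=\sup_{\mu,\nu}\,[b(\mu,\cdot)-b(\nu,\cdot)]_1\in[0,+\infty].
\]

\begin{assumption}[\texttt{Over-damped dynamics}]\label{A2}
There is $\kappa\in\R$ such that $H_n(\bx):=nH(\mu_\bx)$ is $\kappa$-convex for every $n$.
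\end{assumption}

\begin{assumption}[\texttt{Under-damped dynamics}]\label{A3}
There are $\lambda_A,\lambda_B>0$ and $\eta\geq0$ such that:
\begin{itemize}
\item $[A]_1<\infty$ and $(A(v)-A(w))\cdot(v-w)\geq\lambda_A|v-w|^2$ for all $v,w$;
\item with $\Gamma(\mu,x):=B(x)+b(\mu,x)-\lambda_Bx$, the map $\bx\mapsto(\Gamma(\mu_\bx,x_i))_{i\leq n}$ is $\eta$-Lipschitz for every $n$.
\end{itemize}
\end{assumption}

\begin{remark}[\texttt{Comparison of assumptions}]\label{compare}
By Kantorovich duality, the energies of \cite{AA} satisfy Assumption~\ref{A1} with any positive $M\geq\|\mathcal D_m^2H\|_{\mathrm{op},\infty}$. We have $\nabla_iH_n(\bx)=b(\mu_\bx,x_i)$, see \eqref{taylorn}, and $\cW_1(\mu_\bx,\mu_\by)\leq|\bx-\by|/\sqrt n$. Hence, if every $f(\mu,\cdot)$ is $\lambda$-convex, Assumption~\ref{A2} holds with $\kappa=\lambda-M$. Likewise, if $B(x)=\lambda_Bx+D(x)$, one may take $\eta=[D]_1+\sup_\mu[b(\mu,\cdot)]_1+M$.
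\end{remark}

All drifts below are continuous, one-sided Lipschitz in space and $\cW_1$-Lipschitz in the measure. By the usual monotonicity and fixed point arguments, the equations have unique strong solutions with locally bounded second moments for square integrable initial data.

We denote by $Y^i$ and $\bar Z^i=(\bar P^i,\bar V^i)$ independent copies of the solutions of \eqref{MLD} and \eqref{KMLD}, driven by the Brownian motions $W^i$ of the particles. We write $Z^i=(P^i,V^i)$ and $\xi_t=\Law(\bar Z^1_t)$. Initial data are square integrable and jointly independent of the noise. The start is called \textit{chaotic} if $\bX_0=\bY_0$, respectively $\bZ_0=\bar\bZ_0$. Finally, $\pi_t^k$ is the law at time $t$ of the first $k$ of the $n$ particles.

\subsection{Main results for the first-order case}

\begin{theorem}[\texttt{Sampling inequality}]\label{sampling}
Let $\mu\in\cP_2$ and $\bY\sim\mu^{\otimes n}$.
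\begin{enumerate}
\item[(i)] Suppose that every $f(\nu,\cdot)$ is $\lambda$-convex, where $\lambda\in\R$, and set
\[
\Theta_\mu(\nu,y):=\sup_{h\in\R^d}\Big\{f(\nu,y)+b(\mu,y)\cdot h+\Big(\frac\lambda2-3M\Big)|h|^2-f(\nu,y+h)\Big\}\geq0.
\]
Then $\E\,\Theta_\mu(\mu_\bY,Y^1)\leq4M\Var(\mu)/n$.
\item[(ii)] If $L<\infty$, then, with no convexity assumption,
\[
\E\big|b(\mu_\bY,Y^1)-b(\mu,Y^1)\big|^2\leq\frac{16M(L+3M)\Var(\mu)}n.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{prooffirst}.\end{proof}

Part (i) says that $b(\mu,Y^1)$ is an approximate subgradient of $f(\mu_\bY,\cdot)$ at $Y^1$, with a defect of order $1/n$.

\begin{theorem}[\texttt{Uniform propagation of chaos at rate $1/n$}]\label{first}
Under Assumption~\ref{A2}, for $\varepsilon\in(0,1]$ and $\rho=2\kappa-7M\varepsilon$,
\begin{equation}\label{general}
\E|\bX_t-\bY_t|^2\leq e^{-\rho t}\,\E|\bX_0-\bY_0|^2+\frac{8M}\varepsilon\int_0^te^{-\rho(t-s)}\Var(\mu_s)\,ds.
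\end{equation}
In particular, if $\kappa>0$ and the start is chaotic,
\begin{equation}\label{uniform}
\sup_{t\geq0}\E|X^1_t-Y^1_t|^2\leq\frac{8M(\kappa+7M)}{\kappa^2}\max\Big(\Var(\mu_0),\frac d\kappa\Big)\frac1n.
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{prooffirst}.\end{proof}

\begin{remark}
In the notation of Remark~\ref{compare}, the uniform bound of \cite[Theorem 1.3]{AA} requires $\lambda>\frac32M$ and $\lambda>\sup_\mu|b(\mu,0)|$. For \eqref{uniform} it suffices that $\lambda>M$. Equality cannot be allowed. For $H=\frac\lambda2\Var$ we have $M=\lambda$, the barycenter of the particles is a Brownian motion, and $Y^1_t$ stays bounded in $L^2$.
\end{remark}

Convexity can be traded for small interaction. Let $\cW_{\ell^1}$ be the transport distance with cost $\sum_i|x_i-y_i|$.

\begin{theorem}[\texttt{Non-convex confinement}]\label{nonconvex}
Suppose that $b$ is locally Lipschitz in $x$ and that, for some $\lambda_\infty>0$ and $K,R\geq0$,
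\begin{equation}\label{dissip}
(b(\mu,x)-b(\mu,y))\cdot(x-y)\geq\big(\lambda_\infty-K\mathbf 1_{\{|x-y|<R\}}\big)|x-y|^2\qquad\text{for all }\mu,x,y.
\end{equation}
If $\delta:=\lambda_\infty e^{-KR^2/4}-M-L>0$ and the start is chaotic, then for $k\leq n$,
\[
\sup_{t\geq0}\cW_{\ell^1}(\pi^k_t,\mu_t^{\otimes k})\leq\frac{4\sqrt{M(L+3M)\bar v}}\delta\,\frac k{\sqrt n},\qquad
\bar v:=\max\Big(\Var(\mu_0),\frac{KR^2+2d}{2\lambda_\infty}\Big).
\]
\end{theorem}
\begin{proof}See Section~\ref{prooffirst}.\end{proof}

\subsection{Main results for the kinetic case}

Set $\beta:=\sqrt{[A]_1^2-\lambda_A^2}$ and
\begin{equation}\label{threshold}
\eta_*:=\min_{\omega\geq0}\sqrt{(\lambda_B-\beta\omega-\omega^2)^2+\lambda_A^2\omega^2}\;>0.
\end{equation}

\begin{theorem}[\texttt{Sharp kinetic contraction}]\label{kincontraction}
Let Assumption~\ref{A3} hold with $\eta<\eta_*$. There are $c,C>0$, depending only on $\lambda_A,[A]_1,\lambda_B,\eta$, such that the laws of any two solutions of \eqref{KMLD} satisfy
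\begin{equation}\label{contraction}
\cW_2(\xi_t,\xi'_t)\leq Ce^{-ct}\,\cW_2(\xi_0,\xi_0').
\end{equation}
There is exactly one stationary law with a finite second moment.

Conversely, let $d\geq2$. For all values $0<\lambda_A\leq[A]_1$ and $\lambda_B>0$, there are coefficients satisfying Assumption~\ref{A3} with $\eta=\eta_*$, and two solutions such that $\cW_2(\xi_t,\xi_t')\geq1$ for all $t$.
\end{theorem}
\begin{proof}See Section~\ref{proofkin}.\end{proof}

\begin{theorem}[\texttt{Uniform kinetic propagation of chaos at rate $1/n$}]\label{kinchaos}
Let Assumption~\ref{A3} hold with $\eta<\eta_*$. There are $c,C>0$, depending only on $\lambda_A,[A]_1,\lambda_B,\eta$, such that
\[
\E|\bZ_t-\bar\bZ_t|^2\leq Ce^{-2ct}\,\E|\bZ_0-\bar\bZ_0|^2+CM(\eta+M)\big(\Var(\xi_0)+d\big).
\]
In particular, for a chaotic start,
\[
\sup_{t\geq0}\E\Big[|P^1_t-\bar P^1_t|^2+|V^1_t-\bar V^1_t|^2\Big]\leq CM(\eta+M)\,\frac{\Var(\xi_0)+d}n.
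\]
\end{theorem}
\begin{proof}See Section~\ref{proofkin}.\end{proof}

\begin{remark}
The restriction $\lambda_B>[A]_1$ of \cite{AA} is not needed, and strong interactions are allowed. For instance, let $A(v)=\lambda_Av$, $B=0$ and $\kappa I\leq\nabla^2H_n\leq\Lambda I$ for all $n$, with $\kappa>0$. Take $\lambda_B=(\Lambda+\kappa)/2$ and $\eta=(\Lambda-\kappa)/2$. Then $\eta<\eta_*$ reads $\lambda_A>\sqrt\Lambda-\sqrt\kappa$, which is the condition of \cite{Mo}.
\end{remark}

\subsection{Comments on drift and optimality}

The Fournier--Guillin bound extends to general Lipschitz drifts \cite[Section 1.4]{AA}. The next theorem shows that ours does not. It also shows that the rate $k^2/n^2$, which holds for the smoother energies of \cite{AL}, is false in our class. Let $\gamma$ be the standard Gaussian measure and $m(\mu)$ the mean of $\mu$.

\begin{theorem}[\texttt{Optimality}]\label{optimal}
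Fix $M\in(0,1)$ and $t>0$, and take a chaotic start with $\mu_0=\gamma$.
\begin{enumerate}
\item[(i)] For $d=1$, the energy $H(\mu)=\frac12\langle\mu,x^2\rangle-\frac M2m(\mu)|m(\mu)|$ satisfies Assumptions~\ref{A1} and~\ref{A2} with $\kappa=1-M$. There is $c>0$ such that
\[
\cW_2^2(\pi^k_t,\mu_t^{\otimes k})\geq c\,k/n\qquad\text{for all }1\leq k\leq n.
\]
\item[(ii)] For every $d$ and every unit vector $u$, there are $c>0$ and a $1$-Lipschitz map $\Phi:(\cP_1,\cW_1)\to[0,1]$ with the following property. If $\mathcal D_mH(\mu,x)$ is replaced by $x-M\Phi(\mu)u$ in \eqref{MLD} and \eqref{PS}, then
\[
\cW_2^2(\pi^1_t,\mu_t)\geq c\,n^{-2/d}\qquad\text{for all }n.
\]
\end{enumerate}
If the coefficients may depend on $n$, both examples can be chosen smooth, with the same $M$ and with $c$ independent of $n$. The bound in (i) also holds for a kinetic system covered by Theorem~\ref{kinchaos}.
\end{theorem}
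\begin{proof}See Section~\ref{proofother}.\end{proof}

\subsection{Examples}

\noindent\textbf{\underline{Many-body interaction of unbounded order}} Let $U\in\mathcal C^2(\R^d)$, let $I_k\in\mathcal C^2((\R^d)^k)$ be symmetric, and set
\[
H(\mu)=\langle\mu,U\rangle+\sum_{k\geq2}\langle\mu^{\otimes k},I_k\rangle.
\]
Finite sums are the polynomial energies of \cite{AA}.

\begin{proposition}[\texttt{Many-body interaction}]\label{example}
Suppose that $\sum_k(|I_k(0)|+k|\nabla_1I_k(0)|)$ is finite, and so are
\[
L_0:=\sum_kk\|\nabla^2_{11}I_k\|_{\mathrm{op},\infty},\qquad M:=\sum_kk(k-1)\|\nabla^2_{12}I_k\|_{\mathrm{op},\infty}>0.
\]
Then Assumption~\ref{A1} holds and $L\leq2L_0$. If $U$ is $\lambda_U$-convex, Assumption~\ref{A2} holds with $\kappa=\lambda_U-L_0-M$. If the $I_k$ are also convex, it holds with $\kappa=\lambda_U$.
\end{proposition}
\begin{proof}See Section~\ref{proofother}.\end{proof}

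Thus \eqref{uniform} covers convex interactions of any strength in a strongly convex potential. Theorem~\ref{nonconvex} covers weak interactions in the double well $U(x)=|x|^4-|x|^2$.

\section{Connection with partial differential equations}\label{secpde}

The laws $\mu_t$ and $\pi^n_t$ of \eqref{MLD} and \eqref{PS} solve
\[
\partial_t\mu_t=\Delta\mu_t+\nabla\cdot(\mu_t\,b(\mu_t,\cdot)),\qquad\partial_t\pi^n_t=\Delta\pi_t^n+\nabla\cdot(\pi^n_t\nabla H_n).
\]
The kinetic laws solve the corresponding Vlasov--Fokker--Planck and Liouville equations. Our coupling bounds control the relative entropy $\Ent(\pi\,|\,\nu)=\int\ln\frac{d\pi}{d\nu}\,d\pi$ between these solutions. No transport or logarithmic Sobolev inequality is required of the initial law.

\begin{theorem}[\texttt{Entropic chaos}]\label{entropy}
Take a chaotic start. If Assumption~\ref{A2} holds with $\kappa>0$ and $\sup_\mu[b(\mu,\cdot)]_1<\infty$, then
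\[
\sup_{t\geq0}\Ent(\pi^k_t\,|\,\mu_t^{\otimes k})\leq C\,k/n,\qquad1\leq k\leq n,
\]
with $C$ independent of $k$ and $n$. Under Assumption~\ref{A3} with $\eta<\eta_*$, the same holds for the kinetic system, with $\xi_t$ in place of $\mu_t$.
\end{theorem}
\begin{proof}See Section~\ref{proofother}.\end{proof}

This rate is optimal too. In Theorem~\ref{optimal}(i) we have $\mu_t=\gamma$, and Talagrand's inequality gives $\cW_2^2(\cdot,\gamma^{\otimes k})\leq2\Ent(\cdot\,|\,\gamma^{\otimes k})$.

\section{Proof of main theorems}\label{secproofs}

\subsection{Proofs for the first-order case}\label{prooffirst}

We first remove the part of $H$ that may grow quickly. Set
\[
G(\mu):=H(\mu)-\langle\mu,f(\delta_0,\cdot)\rangle,\qquad g(\mu,x):=f(\mu,x)-f(\delta_0,x).
\]
Then $G$ satisfies Assumption~\ref{A1} with flat derivative $g$, and $[g(\mu,\cdot)]_1\leq M\cW_1(\mu,\delta_0)$. The function $g(\mu+s(\nu-\mu),\cdot)-g(\mu,\cdot)$ has Lipschitz constant at most $sM\cW_1(\mu,\nu)$. So \eqref{flat} and Kantorovich duality give
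\begin{equation}\label{taylor}
\big|G(\nu)-G(\mu)-\langle\nu-\mu,g(\mu,\cdot)\rangle\big|\leq\frac M2\cW_1^2(\mu,\nu).
\end{equation}
Hence $G$ is Lipschitz on $\cW_1$-bounded subsets of $\cP_c$. It extends continuously to $\cP_1$, where \eqref{taylor} remains true. Since $G$ grows at most quadratically, second moments justify all expectations of $G$ and $g$ below. Applied to empirical measures, \eqref{taylor} gives
\begin{equation}\label{taylorn}
\Big|H_n(\by+\bh)-H_n(\by)-\sum_i\big(f(\mu_\by,y_i+h_i)-f(\mu_\by,y_i)\big)\Big|\leq\frac M2|\bh|^2.
\end{equation}
In particular $H_n$ is $\mathcal C^1$ and $\nabla_iH_n(\by)=b(\mu_\by,y_i)$.

\begin{proof}[Proof of Theorem~\ref{sampling}]
\textbf{Bias of the energy.} We claim that
\begin{equation}\label{bias}
|\E G(\mu_\bY)-G(\mu)|\leq M\Var(\mu)/n.
\end{equation}
Let $m_j=\frac1n\big(\sum_{i\leq j}\delta_{Y^i}+(n-j)\mu\big)$, so that $m_0=\mu$ and $m_n=\mu_\bY$. Apply \eqref{taylor} between $m_{j-1}$ and $m_j$. The increment $(\delta_{Y^j}-\mu)/n$ is centered and independent of $m_{j-1}$, so the linear term has mean zero. The remainder has mean absolute value at most
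\[
\frac M{2n^2}\E\cW_1^2(\delta_{Y^j},\mu)\leq\frac{M\Var(\mu)}{n^2}.
\]
Summing over $j$ proves \eqref{bias}.

\medskip\noindent
\textbf{Bias of an increment.} Let $\varphi\in L^2(\mu;\R^d)$, with norm $\|\varphi\|$, and let $T(y)=y+\varphi(y)$. Set $w(\nu,x):=f(\nu,x)-f(\mu,x)=g(\nu,x)-g(\mu,x)$. We claim that
\begin{equation}\label{increment}
\E\big[w(\mu_\bY,T(Y^1))-w(\mu_\bY,Y^1)\big]\geq-3M\|\varphi\|^2-3M\Var(\mu)/n.
\end{equation}
Let $\mu'$ be the image of $\mu$ under $T$, and let $\bY'=(T(Y^i))_{i\leq n}$, which is an independent sample from $\mu'$. By \eqref{taylor} and exchangeability,
\begin{align*}
\E\big[g(\mu_\bY,T(Y^1))-g(\mu_\bY,Y^1)\big]&\geq\E G(\mu_{\bY'})-\E G(\mu_\bY)-\tfrac M2\|\varphi\|^2,\\
\E\big[g(\mu,T(Y^1))-g(\mu,Y^1)\big]&\leq G(\mu')-G(\mu)+\tfrac M2\|\varphi\|^2.
\end{align*}
Subtract, and use \eqref{bias} for both $\mu$ and $\mu'$. The left side of \eqref{increment} is then at least
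\[
-M\|\varphi\|^2-\frac Mn\big(\Var(\mu)+\Var(\mu')\big).
\]
Since $\Var(\mu')\leq2\Var(\mu)+2\|\varphi\|^2$, the claim follows.

\medskip\noindent
\textbf{Choice of the increment.} Under the hypothesis of (i), the function
\[
F(\nu,y,h):=f(\nu,y+h)-f(\nu,y)-b(\mu,y)\cdot h+\Big(3M-\frac\lambda2\Big)|h|^2
\]
is $6M$-convex in $h$, and $\Theta_\mu(\nu,y)=-\inf_hF(\nu,y,h)$. Put
\[
\nu_y:=\frac1n\Big(\delta_y+\sum_{j\geq2}\delta_{Y^j}\Big),\qquad\bar F(y,h):=\E F(\nu_y,y,h).
\]
The bound $|b(\nu_y,x)-b(\mu,x)|\leq M\cW_1(\nu_y,\mu)$ allows differentiation under the expectation and shows that $\nabla_h\bar F$ is jointly continuous. Since $\bar F(y,\cdot)$ is $6M$-convex, it has a unique minimizer $\varphi(y)$, which is continuous in $y$. Moreover
\[
6M|\varphi(y)|\leq|\nabla_h\bar F(y,0)|\leq M\,\E\cW_1(\nu_y,\mu).
\]
Thus $\varphi$ grows at most linearly and belongs to $L^2(\mu;\R^d)$. By strong convexity,
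\begin{equation}\label{twoterms}
\Theta_\mu(\nu_y,y)\leq-F(\nu_y,y,\varphi(y))+\frac1{12M}\big|\nabla_hF(\nu_y,y,\varphi(y))\big|^2.
\end{equation}

\medskip\noindent
\textbf{Control of the two terms.} Fix $y$. The random vector $\nabla_hF(\nu_y,y,\varphi(y))$ is centered, by the choice of $\varphi$. It differs from $b(\nu_y,y+\varphi(y))$ by a deterministic vector. Replacing $Y^j$ by an independent copy $\tilde Y^j$ therefore changes it by at most $M|Y^j-\tilde Y^j|/n$. The Efron--Stein inequality gives
\begin{equation}\label{ES}
\E\big|\nabla_hF(\nu_y,y,\varphi(y))\big|^2\leq\frac12\sum_{j\geq2}\frac{M^2}{n^2}\E|Y^j-\tilde Y^j|^2\leq\frac{M^2\Var(\mu)}n.
\end{equation}
Next, the $\lambda$-convexity of $f(\mu,\cdot)$ gives $F(\mu,y,h)\geq3M|h|^2$. Hence
\[
F(\nu,y,h)\geq w(\nu,y+h)-w(\nu,y)+3M|h|^2,
\]
and \eqref{increment} yields $\E F(\mu_\bY,Y^1,\varphi(Y^1))\geq-3M\Var(\mu)/n$. Now take $y=Y^1$ in \eqref{twoterms}. Since $\nu_{Y^1}=\mu_\bY$ and $Y^1$ is independent of the other variables, we obtain
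\[
\E\,\Theta_\mu(\mu_\bY,Y^1)\leq\Big(3+\frac1{12}\Big)\frac{M\Var(\mu)}n.
\]
This proves (i).

\medskip\noindent
\textbf{The two-sided bound.} If $L<\infty$, every $\nabla g(\nu,\cdot)$ is $L$-Lipschitz. So (i) applies to $G$ with $\lambda=-L$. Let $e=b(\nu,y)-b(\mu,y)=\nabla g(\nu,y)-\nabla g(\mu,y)$. Since $g(\nu,y+h)\leq g(\nu,y)+\nabla g(\nu,y)\cdot h+\frac L2|h|^2$, the function $\Theta_\mu$ associated with $G$ satisfies
\[
\Theta_\mu(\nu,y)\geq\sup_h\big\{-e\cdot h-(L+3M)|h|^2\big\}=\frac{|e|^2}{4(L+3M)}.
\]
This proves (ii).
\end{proof}

When $L<\infty$ we shall use (ii) through the error field $\be_t(\bx)$, with components $e^i_t(\bx):=b(\mu_\bx,x_i)-b(\mu_t,x_i)$. It satisfies
\begin{equation}\label{error}
\int|\be_t|^2\,d\mu_t^{\otimes n}\leq16M(L+3M)\Var(\mu_t),\qquad
|e^i_t(\bx)-e^i_t(\by)|\leq L|x_i-y_i|+\frac Mn\sum_j|x_j-y_j|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{first}]
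Write the $\kappa$-monotonicity of $\nabla H_n$ for two configurations that differ only in their first coordinates. Keep these two coordinates fixed and let $n\to\infty$, with empirical measures converging to $\nu$ in $\cW_1$. This shows that $f(\nu,\cdot)$ is $\kappa$-convex, so Theorem~\ref{sampling}(i) applies with $\lambda=\kappa$.

Fix $t$ and a realization of the processes. Set $\mathbf q=(b(\mu_t,Y^i_t))_{i\leq n}$, $S_t=\sum_i\Theta_{\mu_t}(\mu_{\bY_t},Y^i_t)$ and
\[
\Psi(\bh):=H_n(\bY_t+\bh)-H_n(\bY_t)-\mathbf q\cdot\bh-\frac\kappa2|\bh|^2.
\]
The function $\Psi$ is convex and vanishes at $0$. By \eqref{taylorn} and the definition of $\Theta$, we have $\Psi(\bh)\geq-\frac{7M}2|\bh|^2-S_t$ for all $\bh$. Convexity lets us reduce the quadratic loss:
\[
\nabla\Psi(\bh)\cdot\bh\geq\Psi(\bh)\geq\frac{\Psi(\varepsilon\bh)}\varepsilon\geq-\frac{7M\varepsilon}2|\bh|^2-\frac{S_t}\varepsilon.
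\]
Take $\bh=\bX_t-\bY_t$. The noise cancels in this difference, so
\[
\frac d{dt}|\bX_t-\bY_t|^2=-2\big(\nabla H_n(\bX_t)-\mathbf q\big)\cdot(\bX_t-\bY_t)\leq-\rho|\bX_t-\bY_t|^2+\frac{2S_t}\varepsilon.
\]
Apply Gronwall's lemma pathwise and use $\E S_t\leq4M\Var(\mu_t)$. This gives \eqref{general}.

Now let $\kappa>0$, and let $Y,Y'$ be independent solutions of \eqref{MLD} with the same law. It\^o's formula for $e^{2\kappa t}|Y_t-Y'_t|^2$, with localization and Fatou's lemma, gives
\begin{equation}\label{variance}
\Var(\mu_t)\leq e^{-2\kappa t}\Var(\mu_0)+(1-e^{-2\kappa t})\,d/\kappa.
\end{equation}
Choose $\varepsilon=\kappa/(\kappa+7M)$, so that $\rho\geq\kappa$. For a chaotic start, exchangeability gives $\E|\bX_t-\bY_t|^2=n\E|X^1_t-Y^1_t|^2$, and \eqref{uniform} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nonconvex}]
The argument for \eqref{variance}, with \eqref{dissip}, gives $\Var(\mu_t)\leq\bar v$. Let $\mathsf R_{s,t}$ be the transition kernel of the linear equation with drift $-b(\mu_t,\cdot)$. Set $C_0=e^{KR^2/8}$ and $c_0=\lambda_\infty/C_0$.

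As in \cite{Eb}, couple two solutions of this linear equation by reflection until they meet, and let them coincide afterwards. Before they meet, their distance satisfies
\[
dr_t\leq(K\mathbf 1_{\{r_t<R\}}-\lambda_\infty)r_t\,dt+2\sqrt2\,d\widetilde W_t
\]
for a real Brownian motion $\widetilde W$. The function $\psi(r)=\int_0^re^{-K\min(u,R)^2/8}du$ satisfies $r/C_0\leq\psi(r)\leq r$ and, for $r\neq R$,
\[
4\psi''(r)+(K\mathbf 1_{\{r<R\}}-\lambda_\infty)r\psi'(r)=-\lambda_\infty r\psi'(r)\leq-c_0\psi(r).
\]
By the It\^o--Tanaka formula, $\cW_1(\delta_x\mathsf R_{s,t},\delta_y\mathsf R_{s,t})\leq C_0e^{-c_0(t-s)}|x-y|$. Coupling each coordinate separately, we get the same Lipschitz factor for $\mathsf R_{s,t}^{\otimes n}$ in the distance $\cW_{\ell^1}$.

Divide $[0,t]$ by points $t_j=j\tau$. On $[t_j,t_{j+1}]$, couple the particles synchronously with solutions $\hat X^i$ of the linear equation started from $X^i_{t_j}$. By \eqref{dissip}, for almost every $s$,
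\[
\frac d{ds}|X^i_s-\hat X^i_s|\leq K|X^i_s-\hat X^i_s|+|e^i_s(\bX_s)|.
\]
Therefore
\[
\cW_{\ell^1}\big(\pi^n_{t_{j+1}},\pi^n_{t_j}\mathsf R^{\otimes n}_{t_j,t_{j+1}}\big)\leq e^{K\tau}\int_{t_j}^{t_{j+1}}\sum_i\E|e^i_s(\bX_s)|\,ds.
\]
Let $D(t)=\cW_{\ell^1}(\pi^n_t,\mu_t^{\otimes n})$. Apply the triangle inequality along the measures $\pi^n_{t_j}\mathsf R_{t_j,t}^{\otimes n}$, let $\tau\to0$, and then use \eqref{error}:
\begin{align*}
D(t)&\leq C_0\int_0^te^{-c_0(t-s)}\sum_i\E|e^i_s(\bX_s)|\,ds\\
&\leq\frac{C_0}{c_0}\Big((M+L)\sup_{s\leq t}D(s)+4\sqrt{nM(L+3M)\bar v}\Big).
\end{align*}
The function $D$ is locally bounded and $c_0/C_0-M-L=\delta$. Hence $D(t)\leq4\sqrt{nM(L+3M)\bar v}/\delta$. Symmetrizing an optimal coupling gives $\cW_{\ell^1}(\pi_t^k,\mu_t^{\otimes k})\leq\frac knD(t)$, which ends the proof.
\end{proof}

\subsection{Proofs for the kinetic case}\label{proofkin}

In this subsection $\alpha=\lambda_A$ and $\lambda=\lambda_B$. The constants $c,C$ depend only on $\alpha,[A]_1,\lambda,\eta$.

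\begin{lemma}\label{form}
If $\eta<\eta_*$, there are $s\in(0,\sqrt\lambda)$ and $c,C>0$ such that the following holds in every real Hilbert space. Set $Q(p,v):=\lambda|p|^2+2s\,p\cdot v+|v|^2$. If
\[
a\cdot v\geq\alpha|v|^2,\qquad|a|\leq[A]_1|v|,\qquad|u|\leq\eta|p|,
\]
then, for every vector $e$, the derivative $\dot Q$ of $Q$ at $(p,v)$ in the direction $(v,-a-\lambda p-u-e)$ satisfies
\[
\dot Q\leq-2c\,Q(p,v)+C|e|^2.
\]
\end{lemma}

\begin{proof}
For $0<\tau<\alpha^2/2$, let
\[
J(\tau):=2\lambda\tau-\tau^2-\frac{\beta^2\tau^2}{\alpha^2-2\tau}.
\]
We first check that $\sup J\geq\eta_*^2$. If $\beta>0$, then $\omega=\beta\tau/(\alpha^2-2\tau)$ increases from $0$ to $+\infty$ with $\tau$. So some $\tau$ satisfies $\lambda-\beta\omega-\omega^2=\tau$, and for this value
\[
\eta_*^2\leq\tau^2+\alpha^2\omega^2=2\tau(\lambda-\beta\omega-\omega^2)-\tau^2+\alpha^2\omega^2=J(\tau).
\]
If $\beta=0$, then $\sup J$ equals $\lambda^2$ when $2\lambda\leq\alpha^2$, and $\lambda\alpha^2-\alpha^4/4$ otherwise. These are the values of the radicand in \eqref{threshold} at $\omega=0$ and at $\omega^2=\lambda-\alpha^2/2$, respectively.

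Fix $\eta'\in(\eta,\eta_*)$, choose $\tau$ with $J(\tau)>\eta'^2$, and set $s=\tau/\alpha$. Since $J(\tau)>0$, we have $s^2<\tau/2<\lambda$. Thus $Q$ is equivalent to $|p|^2+|v|^2$.

The vector $\tilde a=a-\alpha v$ satisfies $\tilde a\cdot v\geq0$ and $|\tilde a|^2=|a|^2-2\alpha\,a\cdot v+\alpha^2|v|^2\leq\beta^2|v|^2$. We compute
\[
\dot Q=2(s-\alpha)|v|^2-2\alpha s\,p\cdot v-2s\lambda|p|^2-2(v+sp)\cdot\tilde a-2(v+sp)\cdot(u+e).
\]
The fourth term is at most $2s\beta|p||v|$. The fifth is at most $\alpha|v+sp|^2+|u+e|^2/\alpha$. The products $p\cdot v$ then cancel, and we find
\[
\alpha\dot Q\leq-(\alpha^2-2\tau)|v|^2+2\beta\tau|p||v|-(2\lambda\tau-\tau^2)|p|^2+|u+e|^2.
\]
By Young's inequality, $|u+e|^2\leq\eta'^2|p|^2+C|e|^2$. The inequality $J(\tau)>\eta'^2$ says exactly that the resulting quadratic form in $(|p|,|v|)$ is negative definite. The lemma follows.
\end{proof}

Assumption~\ref{A3} has two consequences as $n\to\infty$. First, moving a single particle shows that each $\Gamma(\mu,\cdot)$ is $\eta$-Lipschitz, whence $L\leq2\eta$. Second, for any square integrable pair $(P,P')$,
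\begin{equation}\label{lift}
\E\big|\Gamma(\Law(P),P)-\Gamma(\Law(P'),P')\big|^2\leq\eta^2\,\E|P-P'|^2.
\end{equation}
To see this, apply the assumption to $n$ independent copies of the pair and divide by $n$. The empirical measures converge almost surely in $\cW_1$, so Assumption~\ref{A1} and the law of large numbers give \eqref{lift}.

\begin{proof}[Proof of Theorem~\ref{kincontraction}]
Couple two solutions synchronously, with optimally coupled initial data. Their difference solves $\dot p=v$, $\dot v=-a-\lambda p-u$, where $a$ and $u$ are the increments of $A$ and $\Gamma$. By \eqref{lift}, Lemma~\ref{form} applies in $L^2(\Omega;\R^d)$ with $e=0$. Hence $\E Q(p_t,v_t)\leq e^{-2ct}\E Q(p_0,v_0)$, which gives \eqref{contraction}.

For large $T$, the map $\xi_0\mapsto\xi_T$ is a strict contraction of the complete space $(\cP_2(\R^{2d}),\cW_2)$. It commutes with the flow, so its unique fixed point is the unique stationary law.

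For the converse, identify $\R^2$ with $\mathbb C$ and let $\omega$ attain the minimum in \eqref{threshold}. Take $H=0$ and
\[
A(v)=(\alpha+\mathrm i\beta)v,\qquad B(p)=(\omega^2+\beta\omega-\mathrm i\alpha\omega)p.
\]
Then $A$ has the prescribed constants, and $p\mapsto B(p)-\lambda p$ has Lipschitz constant $\eta_*$. The function $p_t=e^{\mathrm i\omega t}$ solves $\ddot p+A(\dot p)+B(p)=0$. Adding $(p_t,\dot p_t)$ to a solution of \eqref{KMLD} thus gives another solution, and the two means stay at distance at least $1$. If $d>2$, take $A(v)=\alpha v$ and $B(p)=\lambda p$ in the remaining coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{kinchaos}]
Let $\Delta_t$ be the difference of two independent solutions of \eqref{KMLD} with the same law. Since $\Gamma(\mu_t,\cdot)$ is $\eta$-Lipschitz, It\^o's formula and Lemma~\ref{form} in $\R^d$ give $\frac d{dt}\E Q(\Delta_t)\leq-2c\,\E Q(\Delta_t)+4d$. Therefore
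\begin{equation}\label{kinvar}
\Var(\mu_t)\leq\Var(\xi_t)\leq C\big(\Var(\xi_0)+d\big).
\end{equation}
The difference $(\mathbf p,\mathbf v)=\bZ-\bar\bZ$ solves $\dot{\mathbf p}=\mathbf v$ and $\dot{\mathbf v}=-\mathbf a-\lambda\mathbf p-\mathbf u-\be_t(\bar{\mathbf P}_t)$, where
\[
a^i=A(V^i_t)-A(\bar V^i_t),\qquad u^i=\Gamma(\mu_{\mathbf P_t},P^i_t)-\Gamma(\mu_{\bar{\mathbf P}_t},\bar P^i_t).
\]
By Assumption~\ref{A3}, Lemma~\ref{form} applies in $(\R^d)^n$. Using \eqref{error} and $L\leq2\eta$, we get
\[
\frac d{dt}\E Q(\mathbf p_t,\mathbf v_t)\leq-2c\,\E Q(\mathbf p_t,\mathbf v_t)+CM(\eta+M)\Var(\mu_t).
\]
Gronwall's lemma and \eqref{kinvar} give the first bound. The second follows by exchangeability.
\end{proof}

\subsection{Proofs related to optimality, entropy and the example}\label{proofother}

\begin{proof}[Proof of Theorem~\ref{optimal}]
\textbf{(i)} Let $\chi:\R\to[0,\infty)$ be $M$-Lipschitz and vanish only at $0$. Consider
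\[
H(\mu)=\frac12\langle\mu,x^2\rangle-\frac1n\int_0^{\sqrt n\,m(\mu)}\chi(r)\,dr,\qquad b(\mu,x)=x-\frac{\chi(\sqrt n\,m(\mu))}{\sqrt n}.
\]
Assumption~\ref{A1} is clear, and Remark~\ref{compare} gives $\kappa=1-M$. The choice $\chi(r)=M|r|$ gives the energy of the statement, which does not depend on $n$. The choice $\chi(r)=Mr^2/(1+r^2)$ gives smooth energies.

Since $b(\gamma,x)=x$, we have $\mu_t=\gamma$ for all $t$. The process $N_t=\sqrt n\,m(\mu_{\bX_t})$ starts from the law $\gamma$ and solves
\[
dN_t=(\chi(N_t)-N_t)\,dt+\sqrt2\,d\widetilde W_t,
\]
so its law does not depend on $n$. By exchangeability,
\[
\sqrt n\,\E X^i_t=\E N_t=\int_0^te^{-(t-s)}\,\E\chi(N_s)\,ds>0.
\]
Comparing means gives $\cW_2^2(\pi^k_t,\gamma^{\otimes k})\geq k(\E N_t)^2/n$.

For the kinetic version, take $A(v)=2v$ and $B(p)=p$, and keep only the second term of $H$. Then $\eta=M<1=\eta_*$. Start from the centered Gaussian law with covariance $\frac12I_2$, which is stationary. The same argument applies to the positions, with $(t-s)e^{-(t-s)}$ in place of $e^{-(t-s)}$.

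\medskip\noindent
\textbf{(ii)} We give a confined and smooth variant of \cite[Example 2.10]{AL}. Fix a nonzero, smooth, $1$-Lipschitz function $\phi\geq0$ supported in $(0,1)^d$. For an integer $\ell\geq1$ and $j\in\{0,\dots,\ell-1\}^d$, set
\[
\phi_j(x)=\ell^{-1}\phi(\ell x-j),\qquad a_j=\langle\gamma,\phi_j\rangle\geq c_d\,\ell^{-d-1},
\]
where $c_d>0$. With $\chi(r)=r^2/(1+r^2)$, define
\[
\Phi_\ell(\mu):=\sum_ja_j\,\chi\Big(1-\frac{\langle\mu,\phi_j\rangle}{a_j}\Big).
\]
This functional is smooth, takes values in $[0,1]$ and vanishes at $\gamma$. The $\phi_j$ have disjoint supports and $|\chi'|\leq1$. Hence $|\mathcal D_m\Phi_\ell|\leq1$, and $\Phi_\ell$ is $1$-Lipschitz for $\cW_1$.

For $\ell=\lceil(2n)^{1/d}\rceil$, any $n$ points miss at least half of these supports. So $\Phi_\ell(\mu_\bx)\geq c_d/(4\ell)$ for every $\bx\in(\R^d)^n$. Take either $\Phi=\Phi_\ell$, which is smooth, or $\Phi=\sup_{\ell'}\Phi_{\ell'}$, which does not depend on $n$. In both cases $\mu_t=\gamma$, while
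\[
\E X^1_t\cdot u=M\int_0^te^{-(t-s)}\,\E\Phi(\mu_{\bX_s})\,ds\geq M(1-e^{-t})\frac{c_d}{4\ell}.
\]
Comparing means proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{entropy}]
We use a coupling by change of measure, as in \cite{GW}, and the following standard consequence of Girsanov's theorem (see \cite{Le}). In an equation with Lipschitz drift on $[s,t]$, replace the noise $\sqrt2\,dW_r$ by $\sqrt2\,dW_r+\theta_r\,dr$, where $\theta$ is adapted, and keep the initial datum. Then the relative entropy of the new terminal law with respect to the old one is at most $\frac14\E\int_s^t|\theta_r|^2dr$.

Below, $C$ does not depend on $n$ or $t$. Let $s=\max(t-1,0)$. In the first-order case, put $\bh_r=(t-r)(\bX_s-\bY_s)$, which vanishes identically if $t\leq1$. The process $\bX-\bh$ equals $\bY_s$ at time $s$ and $\bX_t$ at time $t$. It solves the equation of $\bY$ with the extra drift
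\[
\theta^i_r=b(\mu_r,X^i_r-h^i_r)-b(\mu_r,X^i_r)-\dot h^i_r-e^i_r(\bX_r).
\]
By the second part of \eqref{error},
\[
|\theta_r|\leq C\big(|\bX_s-\bY_s|+|\bX_r-\bY_r|+|\be_r(\bY_r)|\big).
\]
Theorem~\ref{first}, \eqref{error} and \eqref{variance} give $\E|\theta_r|^2\leq C$. Hence $\Ent(\pi^n_t\,|\,\mu_t^{\otimes n})\leq C$.

In the kinetic case, take $\bh=0$ if $t\leq1$. Otherwise let $\bh$ be the cubic polynomial with $(\bh_s,\dot\bh_s)=\bZ_s-\bar\bZ_s$ and $(\bh_t,\dot\bh_t)=0$. The process $\bZ-(\bh,\dot\bh)$ joins $\bar\bZ_s$ to $\bZ_t$. It solves the equation of $\bar\bZ$ with an extra drift $\theta$ in the velocity, where
\[
|\theta_r|\leq C\big(|\bh_r|+|\dot\bh_r|+|\ddot\bh_r|\big)+|\be_r(\mathbf P_r)|.
\]
Theorem~\ref{kinchaos}, \eqref{error} and \eqref{kinvar} again give $\E|\theta_r|^2\leq C$, so $\Ent(\pi^n_t\,|\,\xi_t^{\otimes n})\leq C$.

Relative entropy with respect to a product measure is superadditive over disjoint blocks. There are $\lfloor n/k\rfloor\geq n/(2k)$ disjoint blocks of size $k$, each with law $\pi^k_t$. The result follows in both cases.
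\end{proof}

\begin{proof}[Proof of Proposition~\ref{example}]
On configurations whose points lie in the ball of radius $r$,
\[
k|\nabla_1I_k|\leq k|\nabla_1I_k(0)|+r\big(k\|\nabla_{11}^2I_k\|_{\mathrm{op},\infty}+k(k-1)\|\nabla^2_{12}I_k\|_{\mathrm{op},\infty}\big).
\]
By symmetry, $|I_k-I_k(0)|$ is at most $r$ times this bound. These bounds are summable, so $H$ is well defined on $\cP_c$ and can be differentiated term by term:
\[
b(\mu,x)=\nabla U(x)+\sum_kk\int\nabla_1I_k(x,z)\,\mu^{\otimes(k-1)}(dz).
\]
Changing one factor $\mu$ at a time gives Assumption~\ref{A1}. The series is $L_0$-Lipschitz in $x$. This gives $L\leq2L_0$ and, by Remark~\ref{compare}, the first value of $\kappa$. If the $I_k$ are convex, then $H_n(\bx)-\sum_iU(x_i)$ is a sum of convex functions, which gives the second.
\end{proof}

\end{document}
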